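\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\cn}[1]{\|#1\|_{\circ}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf A Short Proof of the Fast Local Rates of {\sf NEWTON-LEARN}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Islamov, Qian and
Richt\'arik (2021): the distributed Newton-type method {\sf NL1} converges locally
at linear and superlinear rates that do not involve the condition number. The proof
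rests on two observations. Once the learned coefficients are frozen, a single
Jacobian controls the error of the Newton step. Moreover, no admissible compressor is
worse than a coin toss, so the learning step has only two outcomes to check. Under the
original hypotheses we obtain the original rates, with the constant in the superlinear
bound halved, and we show that the new constant is optimal. The same observations give
the local rates of the companion methods {\sf NL2} and {\sf CUBIC-NEWTON-LEARN} in one
argument, on a larger neighborhood of the solution.
\end{abstract}

\tableofcontents

\section{Introduction}

When a model is trained on many machines, sending Hessians over the network is usually
too expensive. The {\sf NEWTON-LEARN} methods of \citet{NL} keep an estimate of the
Hessian and improve it through compressed messages. Their main theorem says that this
is enough for local superlinear convergence. Our purpose is to prove that theorem with
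as little calculation as possible.

\subsection{Distributed optimization}

Each of $n$ workers holds $m$ data vectors $a_{ij}\in\R^d$. With $N:=nm$ and
$\lambda\ge0$, the problem is
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\Big[P(x):=\frac1N\sum_{i=1}^n\sum_{j=1}^m\varphi_{ij}(a_{ij}^\top x)
+\frac\lambda2\|x\|^2\Big].
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, or the spectral norm for matrices. The following
assumption is in force everywhere.

\begin{assumption}\label{as:general}
Problem \eqref{eq:P} has a solution $x^*$. Every $\varphi_{ij}$ is twice differentiable,
and $\varphi_{ij}''$ is $\nu$-Lipschitz with $|\varphi_{ij}''|\le\gamma$.
\end{assumption}

Put $R:=\max_{ij}\|a_{ij}\|$ and $M:=\nu R^3$, and take $\gamma,\nu,R>0$. For
$x\in\R^d$ and $u\in\R^N$, let
\[
h(x):=\big(\varphi_{ij}''(a_{ij}^\top x)\big)_{ij}\in\R^N,\qquad h^*:=h(x^*),\qquad
\mH[u]:=\frac1N\sum_{i,j}u_{ij}\,a_{ij}a_{ij}^\top .
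\]
Then $\nabla^2P(x)=\mH[h(x)]+\lambda\mI$. The methods replace $h(x^k)$ in this formula
with a learned vector of coefficients.

\subsection{Contributions summary}

Table~\ref{tbl:rates} compares our statements with the original ones. We refer to the
results of \citet{NL} by their numbers in the arXiv version.

\begin{itemize}
\item {\bf A short proof of the main theorem.} We prove their Theorem~3.2, on {\sf NL1},
for the same compressors, learning rates, initial coefficients, neighborhood and
Lyapunov function (Theorem~\ref{th:NL1}). The whole proof is Section~\ref{sec:steps}
together with Appendix~\ref{app:main}. It relies on no outside result.

\item {\bf The optimal constant.} The proof gives half the original constant in the
superlinear bound, and an example attains it (Proposition~\ref{pr:sharp}).

\item {\bf One argument for two more methods.} Their Theorems~3.5 and~4.5, on {\sf NL2}
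and {\sf CUBIC-NEWTON-LEARN (CNL)}, become a single statement with a short proof and
better constants (Theorem~\ref{th:both}). We do not revisit the global rates of {\sf CNL}.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Local results. Each assumes $\|x^k-x^*\|^2\le\rho^2$ for all $k$ and bounds
$\E[\|x^{k+1}-x^*\|^2/\|x^k-x^*\|^2]$ by $C\theta^k\Phi^0$. The Lyapunov functions $\Phi$
are unchanged, and our $\theta$ is never larger. Here $K:=(3N\eta+1)M^2/\mu^2$.}
\label{tbl:rates}
\medskip
\begin{tabular}{lccccc}
\toprule
 & \multicolumn{2}{c}{\citet{NL}} & \multicolumn{3}{c}{\bf This work}\\
{\bf Method} & $\rho^2$ & $C$ & $\rho^2$ & $C$ & Theorem\\
\midrule
{\sf NL1} & $\lambda^2/(12M^2)$ & $(6\eta+\frac12)M^2/\lambda^2$
 & $\lambda^2/(12M^2)$ & $(3\eta+\frac14)M^2/\lambda^2$ & \ref{th:NL1}\\
{\sf NL2} & $\mu^2/(432NM^2)$ & $72K$ & $\mu^2/(192NM^2)$ & $16K$ & \ref{th:both}\\
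{\sf CNL} & $\mu^2/(432NM^2)$ & $100K$ & $\mu^2/(192NM^2)$ & $16K$ & \ref{th:both}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The algorithms and Lyapunov functions are due to \citet{NL}, as is the plan of bounding
the two errors and adding the bounds. What we simplify is the derivation of these
bounds, which occupies most of their proof. For the Newton step they write one integral
per data point, estimate each, and recombine the estimates through repeated use of
Jensen's inequality. They redo this calculation for {\sf NL2} with ratios of coefficients
inside the integrals. For the learning step they expand a square and regroup the cross
terms by polarization.

The closest later analyses are those of {\sf FedNL} \citep{FedNL}, Basis Learn \citep{BL}
and {\sf Newton-3PC} \citep{N3PC}. They concern methods that learn matrices, and their
local theorems assume that the Hessian error stays small, which Theorem~\ref{th:NL1}
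does not. Still, the {\sf FedNL} argument can be adapted to {\sf NL1}, and it is the
simplest earlier route we know. It splits the Newton error into a Hessian error and a
Taylor remainder, estimates the two separately, and keeps the original calculation for
the learning step. We replace the splitting with one differentiation, and the
calculation with a comparison to a coin. The recent work of \citet{BKTR} treats a
regularized method with pathwise contractive compressors, and does not cover {\sf NL1}.

Neither of our two lemmas is new as an inequality. Differentiating a Newton iteration
with a frozen matrix, as in Lemma~\ref{lm:freeze}, is the classical treatment of the
chord method \citep{OR,Kelley}. The inequality of Lemma~\ref{lm:coin} comes from the
analysis of DIANA \citep{DIANA,DIANA2}, and appears in this form in
\citet[Lemma~C.1]{BL}. \citet{SN} analyze a stochastic Newton method whose memory is
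refreshed at random, so that its recursion is immediate. Refreshing by a coin is also a
known special case of, and alternative to, the DIANA update \citep{MURANA,Shifted}. We
use the relation in the other direction: the coin is the \emph{worst} case, so its
immediate recursion serves for every compressor.

\section{Three Steps Towards a Short Proof}\label{sec:steps}

The first step removes the data and the workers from the notation. The second handles
the Newton step, and the third handles the randomness.

\subsection{Measuring coefficients in units of distance}

Rescale the Euclidean norm on $\R^N$ by setting $\cn{u}:=\|u\|/(\nu R\sqrt N)$. Then
\begin{equation}\label{eq:units}
\cn{h(x)-h^*}\le\|x-x^*\|\qquad\text{and}\qquad\|\mH[u]\|\le M\cn{u}.
\end{equation}
Indeed, each entry of $h(x)-h^*$ is at most $\nu R\|x-x^*\|$ in absolute value, and
$\|\mH[u]\|\le\frac{R^2}{N}\sum_{i,j}|u_{ij}|\le R^2\|u\|/\sqrt N$.

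\subsection{Freezing the coefficients}

A step $x^+=x-\mB^{-1}\nabla P(x)$ satisfies $\mB(x^+-x^*)=\mB(x-x^*)-\nabla P(x)$.
We hold $\mB$ fixed and differentiate the right-hand side in $x$.

\begin{lemma}\label{lm:freeze}
Let $g\in\R^N$, $\mB=\mH[g]+\lambda\mI$, $x\in\R^d$ and $r=\|x-x^*\|$. Then
\[
\|\mB(x-x^*)-\nabla P(x)\|\le M\big(\cn{g-h^*}+\tfrac r2\big)\,r .
\]
\end{lemma}

\begin{proof}
The map $y\mapsto\mB(y-x^*)-\nabla P(y)$ vanishes at $x^*$. Its Jacobian is
$\mH[g-h(y)]$, which by \eqref{eq:units} has norm at most $M(\cn{g-h^*}+t)$ at distance
$t$ from $x^*$. Integrate along the segment from $x^*$ to $x$, over $0\le t\le r$.
\end{proof}

\subsection{Replacing the compressor with a coin}

A random map $\cC$ is a \emph{compressor} with parameter $\omega\ge0$ if
\begin{equation}\label{eq:comp}
\E[\cC(z)]=z\qquad\text{and}\qquad\E\|\cC(z)\|^2\le(\omega+1)\|z\|^2\qquad\text{for all }z.
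\end{equation}
We compare a compressed move from $u$ towards $v$ with the rule that jumps to $v$ with
probability $\eta$ and otherwise stays at $u$.

\begin{lemma}\label{lm:coin}
If $0<\eta\le\frac1{\omega+1}$, then for all vectors $u,v,w$,
\[
\E\|u+\eta\,\cC(v-u)-w\|^2\le(1-\eta)\|u-w\|^2+\eta\|v-w\|^2 .
\]
\end{lemma}

\begin{proof}
Let $z=v-u$ and $\xi\sim\mathrm{Bernoulli}(\eta)$. The increments $\eta\,\cC(z)$ and
$\xi z$ have the same mean, and $\E\|\eta\,\cC(z)\|^2\le\eta\|z\|^2=\E\|\xi z\|^2$.
Since $\|u+Z-w\|^2$ is $\|Z\|^2$ plus an affine function of $Z$, the left-hand side is at
most $\E\|u+\xi z-w\|^2$, which is the right-hand side.
\end{proof}

\section{{\sf NEWTON-LEARN}: Local Convergence Theory}\label{sec:NL1}

\begin{assumption}\label{as:NL1}
The losses $\varphi_{ij}$ are convex, and $\lambda$ is positive.
\end{assumption}

\subsection{The {\sf NL1} algorithm}

In round $k$, worker $i$ applies a fresh compressor with parameter $\omega$ to its own
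block of $m$ coefficients. Let $\cC^k$ be the resulting blockwise map on $\R^N$, and let
$\E_k$ denote expectation given everything before round $k$. Summing over the blocks
shows that $\cC^k$ satisfies \eqref{eq:comp} under $\E_k$. Starting from any
$x^0\in\R^d$ and $h^0\in\R^N_+$, {\sf NL1} iterates
\[
\boxed{\quad
x^{k+1}=x^k-\big(\mH[h^k]+\lambda\mI\big)^{-1}\nabla P(x^k),\qquad
h^{k+1}=\big[h^k+\eta\,\cC^k(h(x^k)-h^k)\big]_+,\quad}
\]
where $[\cdot]_+$ is the entrywise positive part. Both communication options in
Algorithm~1 of \citet{NL} produce these iterates.

\subsection{Theory}

Write $r_k:=\|x^k-x^*\|$ and $s_k:=\cn{h^k-h^*}$. The Lyapunov function of \citet{NL} is
\[
\Phi_1^k:=\|x^k-x^*\|^2+\frac{\|h^k-h^*\|^2}{3mn\eta\nu^2R^2}=r_k^2+\frac{s_k^2}{3\eta}.
\]
If $r_k=0$ then $r_{k+1}=0$, and we read $r_{k+1}/r_k$ as $0$.

\begin{theorem}[Convergence of {\sf NL1}]\label{th:NL1}
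Under Assumptions~\ref{as:general} and~\ref{as:NL1}, suppose that
$0<\eta\le\frac1{\omega+1}$ and that, almost surely,
$r_k^2\le\frac{\lambda^2}{12\nu^2R^6}$ for all $k\ge0$. Put $\theta_1:=1-\frac\eta2$.
Then for all $k\ge0$,
\[
\E[\Phi_1^k]\le\theta_1^k\Phi_1^0,\qquad
\E\left[\frac{\|x^{k+1}-x^*\|^2}{\|x^k-x^*\|^2}\right]
\le\theta_1^k\Big(3\eta+\frac14\Big)\frac{\nu^2R^6}{\lambda^2}\Phi_1^0 .
\]
\end{theorem}

The original theorem has $\theta_1=1-\min\{\frac\eta2,\frac58\}$, which is the same number
because $\eta\le1$, and it has $6\eta+\frac12$ in place of $3\eta+\frac14$. So
Theorem~\ref{th:NL1} contains it. The constant cannot be lowered any further.

\begin{proposition}\label{pr:sharp}
For all $\lambda,\nu>0$ and $0<\eta\le\frac1{\omega+1}$, there is an instance that meets
the hypotheses of Theorem~\ref{th:NL1}, has $\Phi_1^0>0$, and gives equality in the second
bound at $k=0$.
\end{proposition}

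The condition of \citet[Lemma~3.3]{NL} for staying in the neighborhood also follows at
once. It covers random sparsification started from $h^0=h(x^0)$.

\begin{lemma}\label{lm:stay}
Under Assumptions~\ref{as:general} and~\ref{as:NL1}, suppose that every $h^k_{ij}$ lies in
the convex hull of $h_{ij}(x^0),\dots,h_{ij}(x^k)$. If
$r_0^2\le\frac{\lambda^2}{12\nu^2R^6}$, then $r_k\le r_0$ for all $k$.
\end{lemma}

\section{{\sf NL2} and {\sf CUBIC-NEWTON-LEARN}: One Theorem for Both}\label{sec:both}

The other two methods of \citet{NL} allow nonconvex losses and $\lambda=0$.

\begin{assumption}\label{as:both}
The function $P$ is $\mu$-strongly convex with $\mu>0$, and $|h^k_{ij}|\le\gamma$ for all
$i,j,k$.
\end{assumption}

\subsection{The algorithms}

Both methods learn by $h^{k+1}=h^k+\eta\,\cC^k(h(x^k)-h^k)$. They use the matrix
$\mB^k:=\mH[g^k]+\lambda\mI$ built from the adjusted coefficients
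\[
g^k_{ij}:=\beta^k(h^k_{ij}+2\gamma)-2\gamma,\qquad
\beta^k:=\max_{i,j}\frac{h_{ij}(x^k)+2\gamma}{h^k_{ij}+2\gamma}.
\]
The step $x^{k+1}-x^k$ is the minimizer over $p\in\R^d$ of
\[
\langle\nabla P(x^k),p\rangle+\tfrac12\langle\mB^kp,p\rangle+\tfrac L6\|p\|^3,
\]
with $L=0$ for {\sf NL2} and $L=M$ for {\sf CNL}.

\subsection{Theory}

Keep the notation $r_k,s_k$. Fix $c\in[\frac13,\frac56)$ and set
\[
\Phi^k:=r_k^2+\frac c\eta s_k^2,\qquad
\theta:=\max\Big\{1-\frac\eta2,\;c+\frac16\Big\}.
\]

\begin{theorem}[Local convergence of {\sf NL2} and {\sf CNL}]\label{th:both}
Under Assumptions~\ref{as:general} and~\ref{as:both}, suppose that
$0<\eta\le\frac1{\omega+1}$ and that, almost surely,
$r_k^2\le\frac{\mu^2}{192mn\nu^2R^6}$ for all $k\ge0$. Then either method satisfies, for
all $k\ge0$,
\[
\E[\Phi^k]\le\theta^k\Phi^0,\qquad
\E\left[\frac{\|x^{k+1}-x^*\|^2}{\|x^k-x^*\|^2}\right]
\le\theta^k(3mn\eta+1)\frac{16\nu^2R^6}{\mu^2}\Phi^0 .
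\]
\end{theorem}

Taking $c=\frac13$ gives the Lyapunov function and the rate of \citet[Theorem~3.5]{NL}.
Taking $c=\frac49$ gives the Lyapunov function of their Theorem~4.5, with
$\theta=\max\{1-\frac\eta2,\frac{11}{18}\}$ in place of $\max\{1-\frac\eta2,\frac34\}$.
The statement of that theorem leaves out the restriction on $\eta$, but its proof uses it.

\appendix
\part*{Appendix}

\section{Proofs for {\sf NL1} (Section~\ref{sec:NL1})}

\subsection{Proof of Theorem~\ref{th:NL1}}\label{app:main}

Since $h^k\ge0$, we have $\mH[h^k]+\lambda\mI\succeq\lambda\mI$, so Lemma~\ref{lm:freeze}
with $g=h^k$ gives
\begin{equation}\label{eq:step}
r_{k+1}\le\frac M\lambda\Big(s_k+\frac{r_k}2\Big)r_k .
\end{equation}
As $(Mr_k/\lambda)^2\le\frac1{12}$, it follows that
$r_{k+1}^2\le\frac1{12}(s_k+\frac{r_k}2)^2\le\frac{s_k^2}6+\frac{r_k^2}{24}$.

Convexity gives $h^*\ge0$, so $[\cdot]_+$ does not increase the distance to $h^*$. By
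Lemma~\ref{lm:coin}, we may then bound $\E_k[s_{k+1}^2]$ as if $h^{k+1}$ were $h^k$ with
probability $1-\eta$ and $h(x^k)$ with probability $\eta$. The error is $s_k$ in the first
case and, by \eqref{eq:units}, at most $r_k$ in the second. Hence
\[
\E_k[\Phi_1^{k+1}]
\le\frac{s_k^2}6+\frac{r_k^2}{24}+\frac{(1-\eta)s_k^2+\eta r_k^2}{3\eta}
=\frac38r_k^2+\theta_1\frac{s_k^2}{3\eta}\le\theta_1\Phi_1^k,
\]
because $\theta_1\ge\frac12$. Taking expectations and iterating proves the first bound.

By \eqref{eq:step} and the Cauchy--Schwarz inequality,
\[
\frac{r_{k+1}^2}{r_k^2}\le\frac{M^2}{\lambda^2}\Big(s_k+\frac{r_k}2\Big)^2
\le\frac{M^2}{\lambda^2}\Big(3\eta+\frac14\Big)\Phi_1^k,
\]
so the second bound follows from the first. \qed

\subsection{Proof of Proposition~\ref{pr:sharp}}

Take $n=m=d=1$, $a_{11}=1$ and the identity compressor, so that $M=\nu$. With
$\rho:=\lambda/(7\nu)$, choose
\[
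\varphi'(0)=0,\qquad\varphi''(t)=\min\big\{\nu[t+6\eta\rho]_+,\,\lambda\big\},\qquad
x^0=\rho,\qquad h^0=0 .
\]
Then $x^*=0$, $s_0=6\eta\rho$ and $\Phi_1^0=(1+12\eta)\rho^2$. Since
$h^{k+1}=(1-\eta)h^k+\eta h(x^k)$, we have $s_{k+1}\le\max\{s_k,r_k\}$. Together with
\eqref{eq:step}, whose derivation does not use the neighborhood hypothesis, this gives
$s_k\le6\rho$ and $r_k\le\rho$ by induction. So the hypotheses of the theorem hold.

On $[0,\rho]$ we have $\varphi''(t)=\nu(t+6\eta\rho)$. Therefore
$x^1=-\varphi'(\rho)/\lambda=-\frac\nu\lambda(6\eta+\frac12)\rho^2$, and
$r_1^2/r_0^2=\frac{\nu^2}{\lambda^2}(6\eta+\frac12)^2\rho^2
=\frac{\nu^2}{\lambda^2}(3\eta+\frac14)\Phi_1^0$. \qed

\subsection{Proof of Lemma~\ref{lm:stay}}

Suppose that $r_t\le r_0$ for all $t\le k$. Every entry of $h^k-h^*$ is then at most
$\nu Rr_0$ in absolute value, so $s_k\le r_0$. Now \eqref{eq:step} gives
$r_{k+1}\le\frac3{2\sqrt{12}}\,r_k\le r_0$, which completes the induction. \qed

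\section{Proofs for {\sf NL2} and {\sf CNL} (Section~\ref{sec:both})}

\subsection{Proof of Theorem~\ref{th:both}}

\emph{The adjusted coefficients.} We have $\gamma\le h^k_{ij}+2\gamma\le3\gamma$. The
definition of $\beta^k$ gives $g^k\ge h(x^k)$ entrywise, so
$\mB^k\succeq\nabla^2P(x^k)\succeq\mu\mI$. Let
\[
\delta:=\max_{i,j}|h_{ij}(x^k)-h^k_{ij}|\le\nu Rr_k+\|h^k-h^*\|=\nu R\,(r_k+\sqrt Ns_k).
\]
Every ratio in the definition of $\beta^k$ is within $\delta/\gamma$ of $1$, so
$|g^k_{ij}-h^k_{ij}|=|\beta^k-1|(h^k_{ij}+2\gamma)\le3\delta$. Thus
\[
\cn{g^k-h^*}\le s_k+\frac{3\delta}{\nu R}\le4\sqrt Ns_k+3r_k .
\]

\emph{The step.} Put $\sigma:=\frac L2\|x^{k+1}-x^k\|$, so that
$0\le\sigma\le\frac M2(r_k+r_{k+1})$. The optimality condition
$(\mB^k+\sigma\mI)(x^{k+1}-x^k)=-\nabla P(x^k)$ can be written as
\[
(\mB^k+\sigma\mI)(x^{k+1}-x^*)=\big[\mB^k(x^k-x^*)-\nabla P(x^k)\big]+\sigma(x^k-x^*).
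\]
By Lemma~\ref{lm:freeze} with $g=g^k$,
\[
(\mu+\sigma)r_{k+1}\le M\big(4\sqrt Ns_k+\tfrac72r_k\big)r_k+\sigma r_k .
\]
Moreover $\sigma(r_k-r_{k+1})\le\frac M2r_k^2$, since the left-hand side is nonpositive if
$r_{k+1}\ge r_k$ and at most $\frac M2(r_k^2-r_{k+1}^2)$ otherwise. For both methods,
therefore,
\begin{equation}\label{eq:step2}
r_{k+1}\le\frac{4M}\mu\big(\sqrt Ns_k+r_k\big)r_k .
\end{equation}

\emph{The rates.} As $(4Mr_k/\mu)^2\le\frac1{12N}$, inequality \eqref{eq:step2} gives
$r_{k+1}^2\le\frac16(s_k^2+r_k^2)$. Using Lemma~\ref{lm:coin}, \eqref{eq:units} and
$c\ge\frac13$, we get
\[
\E_k[\Phi^{k+1}]\le\frac{s_k^2+r_k^2}6+\frac c\eta\big((1-\eta)s_k^2+\eta r_k^2\big)
\le\Big(c+\frac16\Big)r_k^2+\Big(1-\frac\eta2\Big)\frac c\eta s_k^2\le\theta\,\Phi^k .
\]
Taking expectations and iterating proves the first bound. The second follows from the
first and \eqref{eq:step2}, because the Cauchy--Schwarz inequality gives
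$(\sqrt Ns_k+r_k)^2\le(N\eta/c+1)\Phi^k\le(3N\eta+1)\Phi^k$. \qed

\end{document}
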